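\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\D}{\mathbf{\Delta}}
\newcommand{\Ds}{\mathbf{\Delta}^{\star}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}

\title{Short Proofs for the Inner Optimization Problem\\ of Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
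\maketitle

\begin{abstract}
The main result of Maurya, Barik and Honorio is a table of exact worst-case
perturbations for regression, classification, two-layer networks, Gaussian
graphical models and matrix completion. We revisit all ten rows. Firstly, we
prove eight of them in a few lines each, with no appeal to Lagrangian duality.
Secondly, we show that the other two are false as stated. For max-margin matrix
completion we replace the case analysis by one convexity argument, which gives a
correct sorting algorithm with the claimed running time. For graphical models
under an $\ell_\infty$ constraint we characterize when the proposed semidefinite
program returns a solution; the general problem is NP-hard. Thirdly, we obtain
the upper and lower adversarial Rademacher bounds for linear classifiers from a
single identity.
\end{abstract}

\section{Introduction}

A model that fits its training data well may still fail on slightly altered
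inputs. Adversarial training guards against this by charging the model its
largest loss over a small ball around each input. Every training step then
contains a maximization problem, which is usually not concave, and it is useful
to know when that problem can be solved exactly.

\citet{mbh}, cited below as MBH, address this question for ten combinations of
loss and norm. They do not single out one theorem, so we take their main result
to be the whole of their Table~1. Theorem numbers refer to the version with the
title given in our bibliography. That result cannot be proved in its entirety,
because their Theorems~5 and~8 are false. We prove every other row at full
strength, assuming only that activations are continuous, as all of theirs are.
We refute those two theorems and prove replacements. Table~\ref{tab:summary}
compares the arguments.

\begin{table}[ht]
\caption{The ten rows of MBH and their treatment here. DC stands for difference
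of convex functions, MC for matrix completion and SDP for semidefinite program.}
\label{tab:summary}
\centering
{\footnotesize
\begin{tabular}{@{}p{1.3in}lp{1.85in}p{2.05in}@{}}
\toprule
Problem & Norm & Argument in MBH & Argument here\\
\midrule
Squared, logistic and hinge loss & Any & Thms.~1, 2, 17: two lemmas, then one
proof per loss & Exchange of two maxima, Thms.~\ref{thm:reg}, \ref{thm:class}\\
\midrule
Two-layer network & Any & Thm.~3: split by signs, table of 14 decompositions &
One DC formula, Thm.~\ref{thm:nn}\\
Graphical model & $\ell_2$ & Thm.~4: Lagrangian dual & One completed square,
Thm.~\ref{thm:g2}\\
Graphical model & $\ell_\infty$ & Thm.~5: false & Corrected in
Thm.~\ref{thm:ginf}\\
MC & Frobenius & Thm.~6: Lagrangian dual in three cases & Triangle inequality,
Thm.~\ref{thm:mc}\\
MC & $\ell_\infty$ & Cor.~7: entry by entry & The same, Cor.~\ref{cor:mc}\\
Max-margin MC & Frobenius & Thm.~8: false; three cases and two subcases &
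Corrected by one swap, Thm.~\ref{thm:mm}\\
Max-margin MC & $\ell_\infty$ & Cor.~9: entry by entry & The same,
Cor.~\ref{cor:mm}\\
\bottomrule
\end{tabular}}
\end{table}

Much of the saving comes from known tools. Exchanging two maxima is the idea
behind the duality of \citet{toland}, and its consequences for linear models are
standard \citep{yin,awasthi,ribeiro}. For networks we use the control functions
of \citet{vesely} and the fact that squared distance functions are DC
\citep{asplund}; see \citet{thach} for DC descriptions of general sets. The
triangle inequality is used as in robust least squares \citep{elghaoui}. The
$\ell_2$ graphical model problem is a trust-region subproblem, whose dual also
appears in \citet{xie}. Our proof for that row is the classical certificate of
\citet{gay} and \citet{more}, written out in full. For these rows we simplify the
treatment in MBH and do not claim to improve on the classical tools themselves.

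\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Short proofs:} We derive the eight valid rows directly, including
the singular case of the graphical model problem and activations that are not
DC. No statement of MBH is used.
\item \textbf{Sorting:} For max-margin matrix completion, an optimal adversary
leaves one contiguous block of the sorted margins alone and attacks all the
others. The proof is a single swap. We have not found this statement, or the two
counterexamples, in earlier work.
\item \textbf{Generalization:} One identity replaces the separate upper bound
and two symmetrization arguments that \citet{awasthi} and MBH use for linear
classifiers, in the dual-norm setting of MBH.
\end{itemize}

\section{Preliminaries}

Fix the data, the model parameters and a radius $\epsilon>0$. If $L(\D)$ is the
loss after the input is moved by $\D$, the inner problem is to find a maximizer
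$\Ds$ of $L$ on the ball $\norm{\D}\le\epsilon$.

\paragraph{Notation:} Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. We
write $t_+=\max(t,0)$ and set $\sign(0)=1$. The Moore--Penrose inverse of
$\mb M$ is $\mb M^\dagger$.

\begin{definition}
For a norm $\norm{\cdot}$ on $\R^d$, the dual norm is
$\norm{\mb g}_*=\max_{\norm{\mb v}\le1}\mb g\T\mb v$. The set of maximizers
$\mb v$ is denoted by $\partial\norm{\mb g}_*$.
\end{definition}

This set is nonempty by compactness. If $\mb g\ne\mb 0$, its members have norm
one, so the normalization $\mb v/\norm{\mb v}$ in MBH can be dropped.

\section{Warm Up}
\label{sec:warm}

When a loss is a maximum of affine pieces, the adversary can choose the piece
first and the perturbation second.

\begin{lemma}
\label{lem:swap}
Let $L(\D)=\max_\alpha(c_\alpha+\mb g_\alpha\T\D)$, where $\alpha$ ranges over a
finite set, and call $c_\alpha+\epsilon\norm{\mb g_\alpha}_*$ the \emph{score}
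of $\alpha$. The maximum of $L$ on the ball is the largest score. If $\alpha$
has this score and $\mb v\in\partial\norm{\mb g_\alpha}_*$, then $\epsilon\mb v$
is a maximizer.
\end{lemma}

\subsection{Linear Regression}

\begin{theorem}
\label{thm:reg}
Let $r=\mb w\T\mb x-y$ and $\mb v\in\partial\norm{\mb w}_*$. For any norm, the
loss $(\mb w\T(\mb x+\D)-y)^2$ is maximized by $\Ds=\epsilon\sign(r)\mb v$. If
$r=0$, both of $\pm\epsilon\mb v$ are maximizers.
\end{theorem}

\subsection{Logistic and Hinge Losses}

\begin{theorem}
\label{thm:class}
Let $y\in\{\pm1\}$, $\mb v\in\partial\norm{\mb w}_*$, and let $\ell$ be
nondecreasing. For any norm, the loss $\ell(-y\mb w\T(\mb x+\D))$ is maximized
by $\Ds=-\epsilon y\mb v$, with value
$\ell(-y\mb w\T\mb x+\epsilon\norm{\mb w}_*)$.
\end{theorem}

The logistic loss is $\ell(t)=\log(1+e^t)$ and the hinge loss is
$\ell(t)=(1+t)_+$. The proofs for this section are in Appendix~\ref{app:warm}.

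\section{Main Results}
\label{sec:main}

\subsection{Two-Layer Neural Networks}

Consider a network with activation $\sigma$, hidden weights
$\mb W_1,\dots,\mb W_h\in\R^d$ and output weights $u_1,\dots,u_h$. For a sample
$(\mb x,y)$ put
\[
z_i(\D)=\mb W_i\T(\mb x+\D),\qquad c_i=yu_i,\qquad
f(\D)=\sum_{i=1}^h c_i\,\sigma(z_i(\D)).
\]
The loss is $\log(1+e^{-f(\D)})$, so the inner problem is to minimize $f$.

\begin{theorem}
\label{thm:nn}
For any norm and any continuous activation, the inner problem is a DC program.
\begin{enumerate}
\item[(a)] If $\sigma$ is DC, there is a function $\rho$ with $\rho+\sigma$ and
$\rho-\sigma$ convex. For any such $\rho$, both $H=\sum_i|c_i|\rho(z_i)$ and
$f+H$ are convex, and the problem is to minimize $(f+H)-H$ on the ball.
\item[(b)] For every continuous $\sigma$, the function
$\psi(z,s)=\sup_t\{2zt+2s\sigma(t)-t^2-\sigma(t)^2\}$ is finite and convex, and
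the problem is equivalent to
\[
\min_{\norm{\D}\le\epsilon,\ \mb s\in\R^h}\ \sum_i c_is_i
\quad\text{such that}\quad
\sum_i\big(z_i(\D)^2+s_i^2\big)-\sum_i\psi(z_i(\D),s_i)\le0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\sigma=\sigma_1-\sigma_2$ with both terms convex, take
$\rho=\sigma_1+\sigma_2$. Any admissible $\rho$ is convex, being the average of
$\rho\pm\sigma$. Since the $z_i$ are affine, $H$ and
$f+H=\sum_i|c_i|\,(\rho+\sign(c_i)\sigma)(z_i)$ are convex.

(b) The function $\psi$ is a supremum of affine functions, and
$z^2+s^2-\psi(z,s)$ is the squared distance from $(z,s)$ to the graph of
$\sigma$. The graph is closed, so the constraint says exactly that
$s_i=\sigma(z_i(\D))$ for all $i$.
\end{proof}

Part (a) is what the proof in MBH establishes, and one formula can replace their
table of decompositions. Suppose that $\sigma$ is continuous, that
$|\sigma''|\le K$ away from finitely many points $t_k$, and that $\sigma'$ jumps
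by $J_k$ at $t_k$. All fourteen activations in that table are of this kind. Take
\[
\rho(z)=\frac K2z^2+\frac12\sum_k|J_k|\,|z-t_k| .
\]
Then $(\rho\pm\sigma)'$ is nondecreasing away from the $t_k$ and jumps by
$|J_k|\pm J_k\ge0$ at $t_k$, so $\rho\pm\sigma$ are convex.

Without continuity there may be no solution. For example, take $d=h=1$,
$f(\Delta)=\sigma(\Delta)$, $\sigma(0)=1$ and $\sigma(z)=|z|$ elsewhere. As in
MBH, the theorem is an exact reformulation, and it does not assert that a local
DC method reaches the global optimum. The remaining proofs for this section are
in Appendix~\ref{app:main}.

\subsection{Learning Gaussian Graphical Models}

Let $\Om\succ0$ be a symmetric $p\times p$ precision matrix with largest
eigenvalue $\lambda$, and put $\mb b=\Om\mb x$. The adversary maximizes
$(\mb x+\D)\T\Om(\mb x+\D)$, or equivalently
\[
q(\D)=\D\T\Om\D+2\mb b\T\D .
\]
For $\mu>\lambda$ let
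$\varphi(\mu)=\mu\epsilon^2+\mb b\T(\mu\mb I-\Om)^{-1}\mb b$, and define
$\varphi(\lambda)\in(0,\infty]$ as the limit from the right. Since
$\varphi(\mu)\to\infty$ as $\mu\to\infty$, it has a minimizer $\mu^\star$ on
$[\lambda,\infty)$. The one-dimensional problem of MBH is to maximize
$-\varphi/2$.

\begin{theorem}
\label{thm:g2}
If $\mu^\star>\lambda$, then $\Ds=(\mu^\star\mb I-\Om)^{-1}\mb b$ maximizes $q$
on $\norm{\D}_2\le\epsilon$. If $\mu^\star=\lambda$, a maximizer is
$\Ds=\mb d_0+(\epsilon^2-\norm{\mb d_0}_2^2)^{1/2}\,\mb e$, where
$\mb d_0=(\lambda\mb I-\Om)^\dagger\mb b$ and $\mb e$ is a unit eigenvector for
$\lambda$.
\end{theorem}

The first case is Theorem~4 of MBH. In the second case, which includes
$\mb x=\mb 0$, their inverse does not exist.

For the $\ell_\infty$ ball, their Theorem~5 asserts that a maximizer can be
recovered from the last column of a solution of
\begin{equation}
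\label{eq:sdp}
\max\ \left\langle\begin{bmatrix}\Om&\mb b\\ \mb b\T&0\end{bmatrix},\mb Z\right\rangle
\quad\text{such that}\quad \mb Z\succeq0,\quad Z_{p+1,p+1}=1,\quad
|Z_{ij}|\le\epsilon^2\ \ (i,j\in[p]).
\end{equation}
This program is only a relaxation, and the following holds instead.

\begin{theorem}
\label{thm:ginf}
Consider the maximization of $q$ on $\norm{\D}_\infty\le\epsilon$.
\begin{enumerate}
\item[(a)] If $(\mb d,1)$ is the last column of a solution of
Eq.~\eqref{eq:sdp}, then $\mb d$ is a maximizer if and only if
$\mb d\in\{\pm\epsilon\}^p$.
\item[(b)] There are two instances with $p=2$ and $\epsilon=1$ that have no
maximizer in common, although their SDP solutions are unique and have the same
last column.
\item[(c)] The problem is NP-hard.
\end{enumerate}
\end{theorem}

By (b), no function of the last column always gives a maximizer. By (c), no
polynomial-time method does so either, even with access to all the data, unless
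$\mathrm P=\mathrm{NP}$.

\subsection{Matrix Completion}

Let $\mb X$ be observed on an index set $\cP$ and let $\mb Y$ be the fitted
matrix. Let $\mb R$ equal $\mb X-\mb Y$ on $\cP$ and zero elsewhere. The loss is
$\sum_{(i,j)\in\cP}(R_{ij}+\Delta_{ij})^2$. Here and in the next subsection we
take $\D$ to vanish outside $\cP$, because zeroing those entries preserves both
feasibility and the loss.

\begin{theorem}
\label{thm:mc}
On $\norm{\D}_F\le\epsilon$, a maximizer is $\Ds=\epsilon\mb R/\norm{\mb R}_F$.
If $\mb R=\mb 0$, every $\D$ supported on $\cP$ with $\norm{\D}_F=\epsilon$ is a
maximizer.
\end{theorem}

In the second case MBH print $\sum\Delta_{ij}^2=\epsilon$, where $\epsilon^2$ is
meant.

\begin{corollary}
\label{cor:mc}
Under the constraints $|\Delta_{ij}|\le\epsilon$, a maximizer is
$\Delta^\star_{ij}=\epsilon\sign(R_{ij})$ for $(i,j)\in\cP$.
\end{corollary}

\subsection{Max-Margin Matrix Completion}

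Now the observed entries are $\pm1$. Number them $1,\dots,m$, where $m=|\cP|$,
so that the margins $z_k=X_kY_k$ satisfy $z_1\le\dots\le z_m$. The loss is
\[
L(\D)=\sum_{k=1}^m\big(1-(X_k+\Delta_k)Y_k\big)_+ .
\]
For $\cS\subseteq[m]$, let $\mb Y_\cS\in\R^m$ have entries $Y_k$ on $\cS$ and
zero elsewhere, and put
\[
F(\cS)=\sum_{k\in\cS}(1-z_k)+\epsilon\Big(\sum_{k\in\cS}z_k^2\Big)^{1/2}.
\]

\begin{theorem}
\label{thm:mm}
Let $\cS$ maximize $F$ among the sets $[m]\setminus\{l+1,\dots,r\}$ with
$0\le l\le r\le m$. The maximum of $L$ on $\norm{\D}_F\le\epsilon$ is $F(\cS)$.
It is attained at
\[
\Ds=-\epsilon\,\mb Y_\cS/\norm{\mb Y_\cS}_2 ,
\]
or at $\Ds=\mb 0$ if $\mb Y_\cS=\mb 0$. Such a set can be found with
$O(m\log m)$ arithmetic operations, square roots and comparisons.
\end{theorem}

Theorem~8 of MBH attacks only the margins below a threshold. To see that this
fails, take $\mb X=(1,1,1)$, $\mb Y=(1,5,12)$ and $\epsilon=2$. Both their
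statement and the procedure in their proof perturb only the first entry, for a
loss of at most $2$. The feasible perturbation $(0,0,-2)$ has loss $13$.
Appendix~\ref{app:mm} shows that no other threshold repairs the rule.

\begin{corollary}
\label{cor:mm}
Under the constraints $|\Delta_k|\le\epsilon$, a maximizer of $L$ is
$\Delta^\star_k=-\epsilon\sign(Y_k)$.
\end{corollary}

\section{Implications}
\label{sec:impl}

MBH apply their solutions to Rademacher complexity. We treat their bound for
classification, where the supremum over the weights can also be computed
exactly. We do not discuss their other statistical bounds.

\begin{definition}
Given samples $(\mb x^{(i)},y^{(i)})$, $i\in[n]$, and independent uniform signs
$\xi_i$, the empirical Rademacher complexity of a class $\mathcal F$ is
$\Rad(\mathcal F)=\frac1n\E\sup_{g\in\mathcal F}\sum_i\xi_i\,g(\mb x^{(i)},y^{(i)})$.
\end{definition}

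\begin{theorem}
\label{thm:rad}
For any norm and labels $\pm1$, let $\mathcal F$ consist of the functions
$-y\mb w\T\mb x$ with $\norm{\mb w}_*\le C$, and let $\tilde{\mathcal F}$
consist of their worst-case versions
$\max_{\norm{\D}\le\epsilon}-y\mb w\T(\mb x+\D)$. Put
$A=\|\sum_i\xi_iy^{(i)}\mb x^{(i)}\|$ and $B=\epsilon\sum_i\xi_i$. Then
\[
\Rad(\tilde{\mathcal F})=\Rad(\mathcal F)+\frac C{2n}\,\E\,(|B|-A)_+ ,
\]
and
\[
\max\Big\{\Rad(\mathcal F),\frac{C\epsilon}{2\sqrt{2n}}\Big\}
\le\Rad(\tilde{\mathcal F})\le\Rad(\mathcal F)+\frac{C\epsilon}{2\sqrt n}.
\]
\end{theorem}

This contains Theorem~11 of MBH, with the additive term in the upper bound
halved. These constants are already in \citet{awasthi} for $\ell_p$ norms, and
the halved term appears for general norms in \citet{vilucchio}. The proof is in
Appendix~\ref{app:rad}.

\section{Concluding Remarks}

Eight rows of the table of MBH follow from short elementary arguments. The
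sorting row becomes true, with the same running time, once the adversary may
attack both ends of the sorted list. The semidefinite row has no efficient exact
replacement unless $\mathrm P=\mathrm{NP}$. The swap behind
Theorem~\ref{thm:mm} uses only that the score is symmetric in the selected
margins and convex in each of them, so it may be useful for other losses with a
shared budget.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(1987)]{smawk}
A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor, and R.~Wilber.
Geometric applications of a matrix-searching algorithm.
\emph{Algorithmica}, 2, 1987.

\bibitem[Asplund(1973)]{asplund}
E.~Asplund.
Differentiability of the metric projection in finite-dimensional Euclidean space.
\emph{Proc. Amer. Math. Soc.}, 38, 1973.

\bibitem[Atamt\"urk and G\'omez(2017)]{atamturk}
A.~Atamt\"urk and A.~G\'omez.
Maximizing a class of utility functions over the vertices of a polytope.
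\emph{Operations Research}, 65, 2017.

\bibitem[Awasthi et~al.(2020)]{awasthi}
P.~Awasthi, N.~Frank, and M.~Mohri.
Adversarial learning guarantees for linear hypotheses and neural networks.
In \emph{ICML}, 2020. arXiv:2004.13617.

\bibitem[Chakravarty et~al.(1985)]{cor}
A.~K. Chakravarty, J.~B. Orlin, and U.~G. Rothblum.
Consecutive optimizers for a partitioning problem with applications to optimal
inventory groupings for joint replenishment.
\emph{Operations Research}, 33, 1985.

\bibitem[El~Ghaoui and Lebret(1997)]{elghaoui}
L.~El~Ghaoui and H.~Lebret.
Robust solutions to least-squares problems with uncertain data.
\emph{SIAM J. Matrix Anal. Appl.}, 18, 1997.

\bibitem[Garey et~al.(1976)]{gjs}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoret. Comput. Sci.}, 1, 1976.

\bibitem[Gay(1981)]{gay}
D.~M. Gay.
Computing optimal locally constrained steps.
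\emph{SIAM J. Sci. Statist. Comput.}, 2, 1981.

\bibitem[Maurya et~al.(2022)]{mbh}
D.~Maurya, A.~Barik, and J.~Honorio.
On exact solutions of the inner optimization problem of adversarial robustness.
arXiv:2208.09449, first posted 2022. Also circulated as \emph{A novel
plug-and-play approach for adversarially robust generalization}.

\bibitem[Mor\'e and Sorensen(1983)]{more}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
\emph{SIAM J. Sci. Statist. Comput.}, 4, 1983.

\bibitem[Ribeiro et~al.(2023)]{ribeiro}
A.~H. Ribeiro, D.~Zachariah, F.~Bach, and T.~B. Sch\"on.
Regularization properties of adversarially-trained linear regression.
In \emph{NeurIPS}, 2023. arXiv:2310.10807.

\bibitem[Szarek(1976)]{szarek}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Math.}, 58, 1976.

\bibitem[Thach(1993)]{thach}
P.~T. Thach.
D.c. sets, d.c. functions and nonlinear equations.
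\emph{Math. Programming}, 58, 1993.

\bibitem[Toland(1978)]{toland}
J.~F. Toland.
Duality in nonconvex optimization.
\emph{J. Math. Anal. Appl.}, 66, 1978.

\bibitem[Vesel\'y and Zaj\'{\i}\v{c}ek(1989)]{vesely}
L.~Vesel\'y and L.~Zaj\'{\i}\v{c}ek.
Delta-convex mappings between Banach spaces and applications.
\emph{Dissertationes Math.}, 289, 1989.

\bibitem[Vilucchio et~al.(2024)]{vilucchio}
M.~Vilucchio, N.~Tsilivis, B.~Loureiro, and J.~Kempe.
On the geometry of regularization in adversarial training: High-dimensional
asymptotics and generalization bounds. arXiv:2410.16073, 2024.

\bibitem[Xie(2026)]{xie}
Y.~Xie.
Adversarially perturbed precision matrix estimation. arXiv:2601.06807, 2026.

\bibitem[Yin et~al.(2019)]{yin}
D.~Yin, K.~Ramchandran, and P.~Bartlett.
Rademacher complexity for adversarially robust generalization.
In \emph{ICML}, 2019. arXiv:1810.11914.

\end{thebibliography}

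\appendix

\section{Proofs of Section~\ref{sec:warm}: Warm Up}
\label{app:warm}

\subsection{Proof of Lemma~\ref{lem:swap}}
\begin{proof}
On the ball each piece is at most its score. Piece $\alpha$ equals its score at
$\epsilon\mb v$ for every $\mb v\in\partial\norm{\mb g_\alpha}_*$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:reg} and~\ref{thm:class}}
\begin{proof}
For regression, apply Lemma~\ref{lem:swap} to
$|r+\mb w\T\D|=\max_{s=\pm1}(sr+s\mb w\T\D)$. The score of $s$ is
$sr+\epsilon\norm{\mb w}_*$, and $s\mb v\in\partial\norm{s\mb w}_*$. For
classification, apply it to the single piece $-y\mb w\T\mb x-y\mb w\T\D$ and use
that $\ell$ is nondecreasing.
\end{proof}

\section{Proofs of Section~\ref{sec:main}: Main Results}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:g2}}
\begin{proof}
Put $\mb d(\mu)=(\mu\mb I-\Om)^{-1}\mb b$, so that
$\varphi'(\mu)=\epsilon^2-\norm{\mb d(\mu)}_2^2$, and let
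$\mb M=\mu^\star\mb I-\Om\succeq0$. If $\mu^\star>\lambda$, then
$\varphi'(\mu^\star)=0$. Hence $\norm{\Ds}_2=\epsilon$ and $\mb M\Ds=\mb b$.
Completing the square gives
\begin{equation}
\label{eq:square}
q(\D)=\mu^\star\norm{\D}_2^2-(\D-\Ds)\T\mb M(\D-\Ds)+\mb b\T\Ds
\le\mu^\star\epsilon^2+\mb b\T\Ds
\end{equation}
on the ball, with equality at $\Ds$.

Suppose that $\mu^\star=\lambda$. In an orthonormal eigenbasis of $\Om$, the
coordinates of $\mb d(\mu)$ are $b_i/(\mu-\lambda_i)$. Thus $\varphi'$ is
nondecreasing, and minimality at $\lambda$ forces
$\norm{\mb d(\mu)}_2\le\epsilon$ for all $\mu>\lambda$. Letting
$\mu\downarrow\lambda$ shows that $b_i=0$ whenever $\lambda_i=\lambda$, so
$\mb M\mb d_0=\mb b$ and $\norm{\mb d_0}_2\le\epsilon$. Since
$\mb d_0\perp\mb e$ and $\mb M\mb e=\mb 0$, we again have $\norm{\Ds}_2=\epsilon$
and $\mb M\Ds=\mb b$, and Eq.~\eqref{eq:square} applies.
\end{proof}

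\subsection{Proof of Theorem~\ref{thm:ginf}}
\begin{proof}
(a) Since $q$ is strictly convex, every maximizer is a vertex of the cube.
Conversely, let $\mb d$ be a vertex and let $\mb Z'$ be the leading $p\times p$
block of the solution. The Schur complement $\mb Z'-\mb d\mb d\T$ is positive
semidefinite with nonpositive diagonal, so it vanishes. The SDP value is
therefore $q(\mb d)$. Every feasible $\D$ gives a feasible matrix
$(\D,1)(\D,1)\T$ of value $q(\D)$, so $q(\D)\le q(\mb d)$.

(b) Take $\Om=114\,\mb I-\mb c\mb c\T$ and $\mb x=t\mb c$, with
\[
\mb c=(8,7),\ t=5\qquad\text{or}\qquad\mb c=(8,-7),\ t=3 .
\]
As $\norm{\mb c}_2^2=113$, we have $\Om\succ0$ and $\mb b=t\mb c$. With
$\mb a=(\mb c,-t)$, the cost matrix in Eq.~\eqref{eq:sdp} is
$\diag(114,114,t^2)-\mb a\mb a\T$. A feasible $\mb Z$ thus has value at most
$228+t^2$, with equality exactly when it has unit diagonal and
$\mb Z\mb a=\mb 0$. This is a linear system in the three off-diagonal entries,
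with determinant $\pm2a_1a_2a_3\ne0$. Its solutions in the two instances are
\[
(Z_{12},Z_{13},Z_{23})=\big(-\tfrac{11}{14},\tfrac12,\tfrac17\big)
\qquad\text{and}\qquad\big(\tfrac{13}{14},\tfrac12,\tfrac17\big).
\]
Each matrix has a positive definite leading $2\times2$ block and a null vector
$\mb a$ with $a_3\ne0$, so it is positive semidefinite and feasible. Both SDP
solutions are therefore unique, with last column $(\frac12,\frac17,1)$.

At a vertex, $q(\D)=228+t^2-(\mb c\T\D-t)^2$. At $(1,1)$, $(1,-1)$, $(-1,1)$,
$(-1,-1)$, the values of $|\mb c\T\D-t|$ are $10,4,6,20$ in the first instance
and $2,12,18,4$ in the second. The unique maximizers are $(1,-1)$ and $(1,1)$
respectively.

(c) Let $\mb x=\mb 0$ and $\epsilon=1$, and let $\Om$ be the identity plus the
Laplacian of a graph on $p$ vertices. At $\D\in\{\pm1\}^p$, the value $q(\D)$ is
$p$ plus four times the size of the cut defined by $\D$. Finding a maximum cut
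is NP-hard \citep{gjs}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:mc} and Corollary~\ref{cor:mc}}
\begin{proof}
The loss is $\norm{\mb R+\D}_F^2\le(\norm{\mb R}_F+\epsilon)^2$, and the stated
perturbations give equality. For the corollary, apply this to each entry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mm}}
\label{app:mm}

Maximizing a linear function plus a concave function of another linear function
over binary vectors is studied by \citet{atamturk}, who prove NP-hardness for
simple feasible sets. Here both linear functions are built from the same
margins, which permits a swap. The swap is in the spirit of work on consecutive
optimal partitions \citep{cor}, and of the folklore argument that some subset of
given size and largest variance consists of extreme elements.

\begin{proof}
A sum of positive parts is the largest subset sum, so
\[
L(\D)=\max_{\cS\subseteq[m]}\Big(\sum_{k\in\cS}(1-z_k)-\mb Y_\cS\T\D\Big).
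\]
Since $Y_k^2=z_k^2$, the score of $\cS$ is $F(\cS)$. By Lemma~\ref{lem:swap}, it
suffices to show that some maximizer of $F$ over all subsets omits an interval,
possibly empty.

If $[m]$ is a maximizer, we are done. Otherwise choose a maximizer $\cS$ whose
first and last omitted indices, $i$ and $k$, are as close as possible. Suppose
that $j\in\cS$ and $i<j<k$. The expression $F(\cS)$ is convex in $z_j$, and
$z_i\le z_j\le z_k$. So replacing $j$ by one of $i$ and $k$ does not decrease
$F$. Either replacement brings the first and last omitted indices closer, a
contradiction. This proves the formula.

\emph{Running time.} After sorting, prefix sums give the score $F(l,r)$ of
$[m]\setminus\{l+1,\dots,r\}$ in constant time. We apply the standard search for
monotone row maxima; see \citet{smawk}. We have
\[
F(l,r)+F(l',r')\ge F(l,r')+F(l',r)\qquad(l<l'\le r<r').
\]
Indeed, the linear terms cancel, and the two arguments of the concave square
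root on the left lie between those on the right and have the same sum. Let
$r(l)$ be the largest maximizer of $F(l,\cdot)$ on $\{l,\dots,m\}$. If $l<l'$
and $r(l')<r(l)$, the inequality fails at $r=r(l')$, $r'=r(l)$. Hence $r(l)$ is
nondecreasing. Compute it for the middle value of $l$, then recurse on the
smaller $l$ with columns at most $r(l)$ and on the larger $l$ with columns at
least $r(l)$. Each of the $O(\log m)$ levels costs $O(m)$.
\end{proof}

In the example $\mb X=(1,1,1)$, $\mb Y=(1,5,12)$, $\epsilon=2$, the scores are
\[
\begin{array}{c|cccccccc}
\cS&\emptyset&\{1\}&\{2\}&\{3\}&\{1,2\}&\{2,3\}&\{1,3\}&\{1,2,3\}\\ \hline
F&0&2&6&13&2\sqrt{26}-4&11&2\sqrt{145}-11&2\sqrt{170}-15
\end{array}
\]
Only $\{1,3\}$ scores more than $13$. An optimal perturbation must maximize this
piece, so it equals $-2(1,0,12)/\sqrt{145}$. It attacks the smallest and largest
margins and skips the middle one, which no threshold rule does.

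\subsection{Proof of Corollary~\ref{cor:mm}}
\begin{proof}
The $k$th summand of $L$ is at most $(1-z_k+\epsilon|Y_k|)_+$, with equality at
$\Delta_k^\star$.
\end{proof}

\section{Proof of Section~\ref{sec:impl}: Implications}
\label{app:rad}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
The dual of $\norm{\cdot}_*$ is $\norm{\cdot}$, so
$\Rad(\mathcal F)=\frac Cn\E A$. By Theorem~\ref{thm:class}, the members of
$\tilde{\mathcal F}$ are $-y\mb w\T\mb x+\epsilon\norm{\mb w}_*$. The maximum of
their signed sum over $\norm{\mb w}_*=t$ is $t(A+B)$, and maximizing over
$t\in[0,C]$ gives $\Rad(\tilde{\mathcal F})=\frac Cn\E(A+B)_+$. Flipping all the
signs fixes $A$ and negates $B$. We may therefore replace $(A+B)_+$ by
\[
\tfrac12\big[(A+|B|)+(A-|B|)_+\big]=A+\tfrac12(|B|-A)_+ ,
\]
which proves the identity. This quantity lies between $\max(A,|B|/2)$ and
$A+|B|/2$. The bounds follow from Khintchine's inequality in the form
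$\sqrt{n/2}\le\E|\sum_i\xi_i|\le\sqrt n$ \citep{szarek}.
\end{proof}

\end{document}
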